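# A convex score estimator that adapts to the Fisher information in logistic and Poisson regression with grouped predictors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Differential-geometric least angle regression selects groups of predictors by equating their Rao score statistics. We show that its solution curve can break down with probability tending to one, even with one bounded predictor. We then show that the acceptance regions of the score tests are convex in the mean vector, for all designs, if and only if the variance function is concave. For canonical-link models with a concave Lipschitz variance function, including logistic and Poisson regression, this yields a convex program whose fitted means form a unique continuous equiangular curve for every dataset.

The tuning levels depend only on the number and sizes of the groups and on a confidence level. For every fixed design and every true mean, the estimator satisfies in-sample Kullback–Leibler oracle inequalities that match those of the infeasible group lasso weighted by the true Fisher information, up to constants and a remainder quadratic in the coefficients. Fast rates follow under a compatibility condition. In logistic regression, no estimator can reduce the remainder in the design-free inequality by more than logarithmic factors in the worst case. On one logistic design our loss is $O(\log^3N)$, while each separable convex penalty chosen from the design incurs a loss of order at least $N^{1/3}$ for some signal with one nonzero coefficient.

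*Some key words:* Convex optimization; Differential-geometric least angle regression; Fisher information; Generalized linear model; Group lasso; Oracle inequality; Score statistic.

## 1. INTRODUCTION

We study how groups of predictors should be put on a common scale in a sparse generalized linear model. In the normal linear model, it suffices to orthonormalize each block of the design before applying the group lasso (Yuan & Lin, 2006; Simon & Tibshirani, 2012). In other models, the covariance of a group's score is a block of the Fisher information, which depends on the unknown mean. Standard high-dimensional analyses use penalties determined by the design (van de Geer, 2008; Bach, 2010; Negahban et al., 2012; Blazère et al., 2014), and so do not adapt to these blocks. Augugliaro et al. (2013, 2016) instead standardize each score by the information at the current fit. Their estimator solves a system of nonlinear equations, and the oracle property in Augugliaro et al. (2016) concerns a fixed number of predictors.

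Several partial remedies are known. The square-root lasso of Belloni et al. (2011) removes one unknown scale by a convex program. For Poisson responses, Ivanoff et al. (2016) estimate one weight per group from the counts. That device relies on the response being unbiased for its own variance, and a single binary observation admits no unbiased variance estimate. Jia et al. (2019) and Sardy et al. (2026) obtain pivotal tuning by changing the loss. Belloni et al. (2012) and Mathur et al. (2023) alternate between fitting and reweighting.

Here we show that the whole family of information blocks can be accommodated by one convex program, provided that the link is canonical and the variance function is concave and Lipschitz. The score constraints are convex when viewed as constraints on the vector of means. Dualizing them gives a convex function of the coefficients that is close to the nonconvex Fisher-penalized likelihood.

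Our main result, Theorem 5, compares this estimator with the group lasso that knows the true information. It requires independent responses from the stated exponential family, but no condition on the design, no bound on the linear predictor and no correctly specified regression. Theorem 6 shows, in logistic regression, that the remainder in this comparison is necessary in the worst case, and that separable convex penalties based on the design can be polynomially worse.

Some ingredients have precedents. Duality between constrained maximum entropy and penalized likelihood is developed by Dudík et al. (2007) for fixed constraints on the moments. Convex surrogates for nonconvex variance-dependent penalties occur in dropout (Wager et al., 2013) and in distributionally robust optimization (Duchi & Namkoong, 2019). We also use the self-concordance bounds of Bach (2010).

## 2. A CONVEX FORM OF THE EQUIANGULARITY CONDITION

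### 2.1. Notation

Let $y_1,\ldots,y_N$ be independent with densities $\exp\{y\theta_i^*-b(\theta_i^*)+c(y)\}$. The mean $\mu=b'(\theta)$ ranges over an open interval $\mathcal M$, and $V(\mu)=b''(\theta)$ is the variance function. The true mean vector $\mu^*\in\mathcal M^N$ is arbitrary. Except in Theorem 2, we assume the following.

*Condition 1.* The function $b$ is finite on $\mathbb R$, and $V$ is concave with $|V'|\le L$.

This holds with $L=0$ for the normal family with known variance, and with $L=1$ for the binomial and Poisson families. The Kullback–Leibler divergence between two mean vectors is
$$D(\mu,\mu')=\sum_{i=1}^N\int_{\mu_i}^{\mu_i'}\frac{t-\mu_i}{V(t)}\,dt .$$
Both $V$ and $D(\cdot,\mu')$ extend continuously to the closure $\bar{\mathcal M}^N$, which contains $y$; indeed, concavity bounds $V$ below by a multiple of the distance to a nearby finite endpoint. The function $D(\cdot,\mu')$ is strictly convex, and it grows faster than linearly because $b$ is finite.

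The design is fixed and has blocks $X_1,\ldots,X_K$, with an intercept counted as a block. Let $T_g$ be the column space of $X_g$ and let $d_g$ be its dimension. We describe a coefficient vector by $f=(f_1,\ldots,f_K)$, where $f_g=X_g\beta_g\in T_g$, and write $f_+=\sum_gf_g$. Products and functions of vectors are taken componentwise.

Fix a reference vector $\theta^0\in\mathbb R^N$ with mean $\mu^0$. It may depend on $y$, and could be zero or the intercept-only fit. The model mean and the negative loglikelihood are
$$\mu_f=b'(\theta^0+f_+),\qquad \ell(f)=\sum_i\{b(\theta_i^0+f_{+i})-b(\theta_i^0)-y_if_{+i}\}.$$
Direct substitution gives, for every $\mu\in\bar{\mathcal M}^N$,
$$\ell(f)-D(\mu,\mu_f)=\langle f_+,\mu-y\rangle-D(\mu,\mu^0).\tag{1}$$

The Fisher norm at $\mu$ is defined by $\|u\|_\mu^2=\sum_iu_i^2V(\mu_i)$. Thus $\|f_g\|_\mu^2=\beta_g^{\rm T}I_g\beta_g$, where $I_g=X_g^{\rm T}\operatorname{diag}\{V(\mu)\}X_g$. With $U_g=X_g^{\rm T}(y-\mu)$, the score statistic of group $g$ at $\mu\in\mathcal M^N$ is
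$$\omega_g(\mu)=U_g^{\rm T}I_g^{-}U_g=\max_{0\ne u\in T_g}\frac{\langle u,y-\mu\rangle^2}{\|u\|_\mu^2}.$$

### 2.2. Differential-geometric least angle regression

The method of Augugliaro et al. (2016) starts at the intercept-only fit and lowers the common value of $\omega_g/d_g$ over the active groups towards zero. With one predictor $x$, it asks for a continuous curve $\{\beta_0(\gamma),\beta_1(\gamma)\}$ such that $\mu_i=b'(\beta_0+\beta_1x_i)$ satisfies
$$\sum_i(y_i-\mu_i)=0,\qquad \omega(\mu)=\gamma .\tag{2}$$
The curve starts with $\beta_1=0$ at a level $\gamma_0$. Suppose that $\bar y\in\mathcal M$. Let $c_{xy}$ and $s_x^2$ be the sample covariance and variance, with divisor $N$, and put $m_2=N^{-1}\sum_ix_i^2$ and $m_3=N^{-1}\sum_ix_i^2(x_i-\bar x)$.

**THEOREM 1.** *Under Condition 1, suppose that*
$$-c_{xy}V'(\bar y)\,m_3>2V(\bar y)\,m_2s_x^2 .\tag{3}$$
*Then no continuous solution of (2) that starts at the intercept-only fit extends below $\gamma_0m_2/\max_ix_i^2$. At each $\gamma<\gamma_0$ that it reaches, its likelihood is smaller than that of the intercept-only fit.*

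*For logistic or Poisson regression with any true coefficients $\beta_0^*<0$ and $\beta_1^*<0$, there is a three-point distribution such that, when the $x_i$ are sampled from it, (3) holds with probability tending to one.*

All theorems are proved in the Appendix. Augugliaro et al. (2016, § 2.3) appeal to Sard's theorem for existence of the curve. Such an argument can show that the solutions form a smooth curve in the space of $(\beta,\gamma)$, but not that $\gamma$ decreases to zero along it.

### 2.3. The convex score estimator

The difficulty disappears when the score tests are regarded as constraints on an unrestricted mean vector.

**THEOREM 2.** *In a natural exponential family, the set $\{\mu\in\mathcal M^N:\omega_g(\mu)\le\gamma\}$ is convex for all $N$, $T_g$, $y$ and $\gamma$ if and only if $V$ is concave.*

Given levels $\lambda_g>0$ and a constant $\tau\ge0$, define
$$p_g(u;\mu)=\lambda_g\|u\|_\mu+\tau\lambda_g^2\|u\|_\infty,\qquad P(f;\mu)=\sum_gp_g(f_g;\mu),$$
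and
$$\mathcal C=\{\mu\in\bar{\mathcal M}^N:\ \langle u,y-\mu\rangle\le p_g(u;\mu)\ \text{ for all } g \text{ and all } u\in T_g\}.$$
When $\tau=0$, the constraints are $\omega_g(\mu)\le\lambda_g^2$. A positive $\tau$ is a continuity correction that keeps the tests valid when expected counts are small. The set $\mathcal C$ is closed and convex, and contains $y$.

The convex score estimator consists of a fitted mean and a coefficient vector,
$$\hat\mu=\arg\min_{\mu\in\mathcal C}D(\mu,\mu^0),\qquad \hat f\in\arg\min_f\Phi(f),$$
where
$$\Phi(f)=\ell(f)+\max_{\mu\in\bar{\mathcal M}^N}\{P(f;\mu)-D(\mu,\mu_f)\}.\tag{4}$$
The penalty in (4) measures $f$ in the Fisher metric of a least favourable mean, discounted by its divergence from the fit. Both problems depend on the design only through the spaces $T_g$. They are therefore invariant under linear reparameterization within groups.

Our remainder terms involve
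$$R(f)=\max_{\|z\|_2\le1}\Big(\sum_g\lambda_g\|f_gz\|_2\Big)^2 .$$
If $S=\{g:f_g\ne0\}$, then direct bounding and the Cauchy–Schwarz inequality give, respectively,
$$R(f)\le\Big(\sum_g\lambda_g\|f_g\|_\infty\Big)^2,\qquad R(f)\le\Big(\sum_{g\in S}\lambda_g^2\Big)\max_i\sum_gf_{gi}^2 .\tag{5}$$
To obtain a curve, put $\lambda_g^2=\gamma w_g$ for fixed $w_g>0$.

**THEOREM 3.** *Under Condition 1, the following statements hold for every design, every $y$ and every $\gamma>0$.*

(i) *The fit $\hat\mu(\gamma)$ exists, is unique, lies in $\mathcal M^N$ and is continuous in $\gamma$. It equals $\mu^0$ for large $\gamma$. As $\gamma\to0$, it converges to a solution in $\bar{\mathcal M}^N$ of the likelihood equations, which is the maximum likelihood fit whenever that exists.*

(ii) *The function $\Phi$ is convex and attains its minimum, which is $-D(\hat\mu,\mu^0)$. Every minimizer satisfies*
$$\langle\hat f_g,y-\hat\mu\rangle=p_g(\hat f_g;\hat\mu)\quad(g=1,\ldots,K),\tag{6}$$
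*and the canonical parameter of $\hat\mu$ is*
$$\hat\theta=\theta^0+\hat f_++V'(\hat\mu)\sum_{g:\hat f_g\ne0}\frac{\lambda_g\hat f_g^2}{2\|\hat f_g\|_{\hat\mu}} .\tag{7}$$

(iii) *For every $f$,*
$$0\le\Phi(f)-\{\ell(f)+P(f;\mu_f)\}\le L^2R(f)/4 .\tag{8}$$

(iv) *If $\mu_f\in\mathcal C$ and $\langle f_g,y-\mu_f\rangle=p_g(f_g;\mu_f)$ for all $g$, then $D(\mu_f,\hat\mu)\le L^2R(f)/4$.*

Take $\tau=0$ and $w_g=d_g$. Then (6) gives $\omega_g(\hat\mu)/d_g=\gamma$ for every selected group, while $\omega_g(\hat\mu)/d_g\le\gamma$ for the others. This is the group equiangularity condition of Augugliaro et al. (2016). As with the lasso, groups may leave the active set.

The condition holds at a point displaced from the model by the last term of (7). Part (iv) bounds the divergence from this point of any solution of the same equations within the model. For Poisson regression with factors as groups, $V'=1$ and $\hat f_g^2\in T_g$ when $T_g$ contains all functions of the factor. In that case $\hat\mu$ itself belongs to the log-linear model generated by the selected factors.

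### 2.4. A comparison with the group lasso estimator

For normal responses and $\tau=0$, $P$ does not depend on $\mu$, and (4) is the standardized group lasso of Simon & Tibshirani (2012). For other families, the natural benchmark is the infeasible estimator
$$f^{\rm or}\in\arg\min_f\{\ell(f)+P(f;\mu^*)\},\tag{9}$$
which standardizes each block by the true information. Replacing $\mu^*$ by $\mu_f$ in (9) loses convexity in general. It also allows a fit to weaken its own penalty by making the fitted variances small.

The maximum in (4) addresses both problems. It is convex by Theorem 3, and it ranges over all means, including $\mu^*$. This second fact lets us compare $\hat f$ with (9) without first estimating the information.

## 3. FINITE-SAMPLE RESULTS

### 3.1. Oracle inequalities

From now on $\tau=L/6$. For $0<\delta\le1$, let $E_\delta$ be the event that
$$\langle u,y-\mu^*\rangle\le\delta\,p_g(u;\mu^*)\quad\text{for all } g \text{ and all } u\in T_g .$$

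**THEOREM 4.** *Under Condition 1, for every design and every $\mu^*$, we have $\operatorname{pr}(E_\delta)\ge1-\alpha$ provided that*
$$\lambda_g^2\ge8\delta^{-2}\{d_g\log5+\log(K/\alpha)\}\quad(g=1,\ldots,K).$$
*For groups with $d_g=1$, it suffices that $\lambda_g^2\ge2\delta^{-2}\log(2K/\alpha)$.*

Write $P_S^*(h)=\sum_{g\in S}p_g(h_g;\mu^*)$, omitting $S$ when the sum is over all groups.

**THEOREM 5.** *Assume Condition 1, and let the design and $\mu^*$ be arbitrary.*

(i) *On $E_\delta$, for every $f$,*
$$\max\{D(\mu^*,\hat\mu),\,(1-\delta)D(\mu^*,\mu_{\hat f})\}\le D(\mu^*,\mu_f)+\delta P^*(f)+P(f;\mu_f)+L^2R(f)/4 .\tag{10}$$

(ii) *On $E_{1/4}$, for every $f$ with support $S$,*
$$D(\mu^*,\mu_{\hat f})+P^*_{S^c}(\hat f)\le6D(\mu^*,\mu_f)+5P_S^*(\hat f-f)+4L^2R(f).\tag{11}$$

Inequality (10) has leading constant one for $\hat\mu$, and its first-order terms are Fisher lengths. On the same events, the usual argument for the infeasible estimator (9) gives
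$$D(\mu^*,\mu_{f^{\rm or}})\le D(\mu^*,\mu_f)+(1+\delta)P^*(f),\tag{12}$$
$$D(\mu^*,\mu_{f^{\rm or}})+\tfrac34P^*_{S^c}(f^{\rm or})\le D(\mu^*,\mu_f)+\tfrac54P^*_S(f^{\rm or}-f).$$
The second display is the basic inequality from which fast rates for the group lasso are derived. By (11), the convex score estimator satisfies it up to constants and the remainder $L^2R(f)$.

We give one consequence. For $\chi>0$ and $v\in\mathbb R^N$, define
$$|v|_\chi=\max\Big\{\sum_iV(\mu_i^*)u_iv_i:\ \|u\|_{\mu^*}\le1,\ \|u\|_\infty\le\chi\Big\}.$$
This equals $\|v\|_{\mu^*}$ if $\|v\|_\infty\le\chi\|v\|_{\mu^*}$, and otherwise discounts the largest entries of $v$. Let $\rho(S,\chi)\in[0,\infty]$ be the smallest $\rho$ such that
$$P_S^*(h)\le\rho\,|h_+|_\chi\quad\text{whenever}\quad P^*_{S^c}(h)\le6P_S^*(h).$$
This is a compatibility constant (Bühlmann & van de Geer, 2011, Ch. 6) in the Fisher metric at the true mean.

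**COROLLARY 1.** *Assume Condition 1. On $E_{1/4}$, for every $f$ with support $S$ and every $\chi$ such that $\rho=\rho(S,\chi)$ is finite and $26L\chi\rho\le1$,*
$$D(\mu^*,\mu_{\hat f})+P^*(\hat f-f)\le\max\{42D(\mu^*,\mu_f)+28L^2R(f),\ 364\rho^2\}.$$

To interpret the bound, suppose that $\mu^*=\mu_f$, that $|S|=s$, and that all groups have size $d$ and the level $\lambda$ given by equality in Theorem 4. Assume that:

- $L\lambda\|u\|_\infty\le6\|u\|_{\mu^*}$ for $u\in T_g$ and $g\in S$;
- $\kappa\sum_{g\in S}\|h_g\|_{\mu^*}\le s^{1/2}|h_+|_\chi$ whenever $\sum_{g\notin S}\|h_g\|_{\mu^*}\le12\sum_{g\in S}\|h_g\|_{\mu^*}$;
- $52L\chi\lambda s^{1/2}\le\kappa$.

Then $\rho\le2\lambda s^{1/2}/\kappa$. By (5), with probability at least $1-\alpha$,
$$D(\mu^*,\mu_{\hat f})\le Cs\{d+\log(K/\alpha)\}\Big(\kappa^{-2}+L^2\max_i\sum_gf_{gi}^2\Big),$$
where $C$ is an absolute constant. This is the usual group-sparse rate. The constant $\kappa$ refers to the design after each block has been standardized by its true information, and the size of the signal otherwise enters the bound only quadratically.

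### 3.2. Lower bounds

The next result concerns logistic regression with $\theta^0=0$ and groups of size one. The levels are given by equality in Theorem 4, with $\delta=1/4$ and $\alpha=1/N$.

**THEOREM 6.** (i) *Let $N=K^3$, and let the predictors be the indicators of $K$ disjoint cells of equal size. Let $J_1,\ldots,J_K$ be finite convex functions that do not depend on $y$. There is a true coefficient vector with one nonzero entry for which the following holds with probability tending to one. For every $\xi\ge0$, every minimizer $\tilde f$ of $\ell(f)+\xi\sum_gJ_g(\beta_g)$ satisfies*
$$D(\mu^*,\mu_{\tilde f})\ge N^{1/3}/56,$$
*whereas $D(\mu^*,\hat\mu)$ and $D(\mu^*,\mu_{\hat f})$ are $O(\log^3N)$.*

(ii) *Let the design be a Hadamard matrix of order $N\ge4$. For every nonrandomized estimator $\tilde\mu$, there is an $f$ with*
$$P(f;\mu_f)=O(N^{1/2}\log^2N),\qquad R(f)=O(N\log^3N),$$
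*such that, when $\mu^*=\mu_f$, we have $D(\mu^*,\tilde\mu)\ge N/18$ with probability at least $1-1/N$.*

Part (i) covers the lasso and the elastic net with any weights computed from the design, even if an oracle chooses the overall tuning parameter. In part (ii), the infeasible estimator has loss $O(N^{1/2}\log^2N)$ by (12). Hence not knowing the information has a real cost. No nonrandomized estimator satisfies (10), with probability at least $1-1/N$ for all designs and means, if $R(f)$ is multiplied by a factor $o(\log^{-3}N)$.

## 4. COMPUTATIONAL ASPECTS

The norm $p_g(\cdot;\mu)$ is the support function of the sum of an ellipsoid and an $\ell_1$ ball. Therefore $\mu\in\mathcal C$ if and only if there are vectors $v\ge0$ and, for each $g$, vectors $z_g$, $e_g$ and $a_g\ge0$ such that
$$X_g^{\rm T}(y-\mu-z_g-e_g)=0,\quad z_{gi}^2\le a_{gi}v_i,\quad v_i\le V(\mu_i),\quad \sum_ia_{gi}\le\lambda_g^2,\quad\|e_g\|_1\le\tau\lambda_g^2 .$$
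For binomial and Poisson responses these are linear and second-order cone constraints, and $D(\cdot,\mu^0)$ is a sum of relative entropies. Thus $\hat\mu$ solves a standard conic program with $O(NK)$ variables.

The coefficients can also be computed directly. Let $b^*$ be the convex conjugate of $b$, and put
$$B(\eta,q)=\max_{m\in\bar{\mathcal M}}\{\eta m-b^*(m)+qV(m)\}.$$
Write $\lambda_g\|f_g\|_\mu$ as the infimum over $\sigma_g>0$ of $\|f_g\|_\mu^2/(2\sigma_g)+\lambda_g^2\sigma_g/2$. The resulting expression in (4) is convex in $\sigma$ and concave in $\mu$, with compact upper level sets in $\mu$, so the two operations can be exchanged. Up to a constant, $\Phi(f)$ is the infimum over $\sigma$ of
$$\sum_i\Big\{B\Big(\theta_i^0+f_{+i},\sum_g\frac{f_{gi}^2}{2\sigma_g}\Big)-y_if_{+i}\Big\}+\sum_g\lambda_g^2\Big(\frac{\sigma_g}{2}+\tau\|f_g\|_\infty\Big).$$
This is jointly convex in $(f,\sigma)$, because $B$ is convex and nondecreasing in $q$. For Poisson responses, $B(\eta,q)=\exp(\eta+q)$. For binomial responses, $B$ requires a scalar concave maximization. The $\sigma_g$ play the role of the concomitant scale in the scaled lasso (Sun & Zhang, 2012).

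## 5. DISCUSSION

Under Condition 1, standardization by the Fisher information is compatible with convexity, with a globally defined curve of fitted means, and with guarantees for any number of predictors.

The results have limits. By Theorem 2, the convexity of the score regions fails for the gamma and negative binomial families, and we have not treated noncanonical links. The loss is measured at the design points. The fitted mean is unique, but the coefficients need not be; our bounds hold for every minimizer. The constants are conservative, and we report no numerical experiments. Finally, Theorem 6(ii) uses dense coefficient vectors, so it leaves open whether the remainder in Corollary 1 can be removed for well-conditioned sparse models.

## APPENDIX

### *A preliminary lemma*

**LEMMA A1.** *Assume Condition 1.*

(a) *For $\mu\in\bar{\mathcal M}^N$ and $\mu'\in\mathcal M^N$,*
$$\|V(\mu)^{1/2}-V(\mu')^{1/2}\|_2^2\le L^2D(\mu,\mu'),\qquad |P(f;\mu)-P(f;\mu')|\le L\{R(f)D(\mu,\mu')\}^{1/2}.$$

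(b) *For real $\theta$ and $u$, with $L|u|<3$ in the upper bound,*
$$\frac{b''(\theta)u^2}{2+L|u|}\le b(\theta+u)-b(\theta)-ub'(\theta)\le\frac{b''(\theta)u^2}{2(1-L|u|/3)} .$$

*Proof.* For scalar $m$, the derivative in $t$ of $\{V(t)^{1/2}-V(m)^{1/2}\}^2$ has absolute value at most
$$\frac{L|V(t)^{1/2}-V(m)^{1/2}|}{V(t)^{1/2}}\le\frac{L|V(t)-V(m)|}{V(t)}\le\frac{L^2|t-m|}{V(t)} .$$
Integrating from $m=\mu_i$ to $\mu_i'$ and summing gives the first inequality. The second follows from $|\|f_g\|_\mu-\|f_g\|_{\mu'}|\le\|f_gz\|_2$, where $z=V(\mu)^{1/2}-V(\mu')^{1/2}$.

For (b), which follows Bach (2010), note that $|(\log b'')'|=|V'|\le L$. Hence $e^{-L|v|}\le b''(\theta+v)/b''(\theta)\le e^{L|v|}$. Integrate twice, and use $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$ and $e^x-1-x\le x^2/\{2(1-x/3)\}$ for $0\le x<3$. ∎

### *Proof of Theorem 1*

The first equation in (2) determines $\beta_0$ as a smooth function of $\beta_1$, with derivative $-\bar x$ at zero. Along this function, put $U=\sum_ix_i(y_i-\mu_i)$ and $I=\sum_ix_i^2V(\mu_i)$, so that $\omega=U^2/I$. At $\beta_1=0$, with $V$ and $V'$ evaluated at $\bar y$,
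$$U=Nc_{xy},\qquad U'=-NVs_x^2,\qquad I=NVm_2,\qquad I'=NVV'm_3 .$$
We have $\omega'=U(2IU'-UI')/I^2$, and (3) says that $2IU'-UI'>0$ at zero. It also implies $c_{xy}\ne0$. Thus $\omega'(0)$ has the sign of $c_{xy}$.

A continuous solution $\gamma\mapsto\beta_1(\gamma)$ is injective and hence strictly monotone. Since $\omega$ decreases along it, $c_{xy}\beta_1(\gamma)<0$ for all $\gamma<\gamma_0$. The function $U$ is the derivative of the concave profile loglikelihood. On this side of zero, therefore, the likelihood is smaller than at zero and $|U|\ge N|c_{xy}|$. Jensen's inequality and $\sum_i\mu_i=N\bar y$ give $I\le NV(\bar y)\max_ix_i^2$. Consequently $\omega\ge\gamma_0m_2/\max_ix_i^2$.

For the last claim, let the predictor equal $M$ with probability $M^{-2}$, and $\pm1$ with equal probabilities otherwise. Put $\mu_\pm=b'(\beta_0^*\pm\beta_1^*)$. As $M\to\infty$, the population versions of the quantities in (3) satisfy
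$$m_2\to2,\quad s_x^2\to2,\quad m_3/M\to1,\quad c_{xy}\to(\mu_+-\mu_-)/2<0,\quad \bar y\to(\mu_++\mu_-)/2 .$$
The derivative $V'$ is positive at the last limit; in the logistic case this is because $\beta_0^*<0$ makes the limit smaller than $1/2$. So (3) holds in the population for large fixed $M$, and the law of large numbers completes the proof. ∎

### *Proof of Theorem 2*

The region is defined by $\langle u,y-\mu\rangle\le\gamma^{1/2}\|u\|_\mu$ for all $u\in T_g$. If $V$ is concave, so is $\mu\mapsto\|u\|_\mu$, and the region is convex.

If $V$ is not concave, continuity gives $a,a'\in\mathcal M$, with midpoint $\bar a$, such that $2V(\bar a)<V(a)+V(a')$. Take $N=2$, let $T_g$ be spanned by $(1,1)$, and take $y_1=y_2\ne\bar a$. The score has the same nonzero value at $(a,a')$, $(a',a)$ and $(\bar a,\bar a)$. The statistic is equal at the first two points and strictly larger at their midpoint. ∎

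### *Proof of Theorem 3*

Taking $\mu=\mu_f$ in (4) gives the lower bound in (8). By Lemma A1(a), with $x=D(\mu,\mu_f)$,
$$P(f;\mu)-D(\mu,\mu_f)\le P(f;\mu_f)+L\{R(f)x\}^{1/2}-x\le P(f;\mu_f)+L^2R(f)/4 .$$
This proves (iii), and shows that the maximum in (4) is attained.

For (ii), define
$$\mathcal L(f,\mu)=\langle f_+,\mu-y\rangle-D(\mu,\mu^0)+P(f;\mu).$$
This function is continuous, convex in $f$ and concave in $\mu$. By (1), $\Phi=\max_\mu\mathcal L$, so $\Phi$ is convex. By homogeneity, $\inf_f\mathcal L$ equals $-D(\mu,\mu^0)$ on $\mathcal C$ and $-\infty$ elsewhere.

A continuous convex-concave function on a product of closed convex sets has a saddle point if it is coercive in each argument for some value of the other (Ekeland & Témam, 1999, Ch. VI, Proposition 2.2). Here $-\mathcal L(0,\cdot)=D(\cdot,\mu^0)$ is coercive. For the other argument, let $\mu_\epsilon=y+\epsilon(\mu^0-y)$. Concavity gives $\|u\|_{\mu_\epsilon}\ge\epsilon^{1/2}\|u\|_{\mu^0}$, whence
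$$\mathcal L(f,\mu_\epsilon)\ge\sum_g\{\epsilon^{1/2}\lambda_g-\epsilon\,\omega_g(\mu^0)^{1/2}\}\|f_g\|_{\mu^0}-D(\mu_\epsilon,\mu^0).$$
This is coercive in $f$ for small $\epsilon$. A saddle point therefore exists, and $\min\Phi=-D(\hat\mu,\mu^0)$. Strict convexity makes $\hat\mu$ unique, and every minimizer $\hat f$ forms a saddle point with it. Since $\hat f$ minimizes $\mathcal L(\cdot,\hat\mu)$, we obtain (6).

Suppose that a coordinate of $\hat\mu$ is an endpoint of $\mathcal M$, and move from $\hat\mu$ towards $\mu^0$. The directional derivative of $-D(\cdot,\mu^0)$ is $+\infty$, since the canonical parameter diverges at the endpoint. The rest of $\mathcal L(\hat f,\cdot)$ is finite and concave on the segment, so its directional derivative exceeds $-\infty$. This contradicts the maximality of $\hat\mu$. Hence $\hat\mu\in\mathcal M^N$, and setting the gradient of $\mathcal L(\hat f,\cdot)$ to zero gives (7).

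For (i), write $\mathcal C_\gamma$ for the region and let $v(\gamma)=\min_{\mathcal C_\gamma}D(\cdot,\mu^0)$, allowing $\gamma=0$. The geometric mean is concave and nondecreasing, so $p_g(u;\mu)$ is jointly concave in $(\gamma,\mu)$. The graph of $\gamma\mapsto\mathcal C_\gamma$ is thus closed and convex. It follows that $v$ is convex, nonincreasing and bounded by $D(y,\mu^0)$.

If $\gamma_k\to\gamma\ge0$, then $\limsup v(\gamma_k)\le v(\gamma)$ and the sequence $\hat\mu(\gamma_k)$ is bounded. Each limit point lies in $\mathcal C_\gamma$ and has divergence at most $v(\gamma)$, so it equals $\hat\mu(\gamma)$. This proves continuity on $[0,\infty)$. Clearly $\mu^0\in\mathcal C_\gamma$ for large $\gamma$. The set $\mathcal C_0$ is defined by the likelihood equations. If it contains some $\mu_f$, then (1) shows that $D(\cdot,\mu^0)-D(\cdot,\mu_f)$ is constant on $\mathcal C_0$, so $\hat\mu(0)=\mu_f$.

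Finally, let $\mu\in\mathcal C$. Optimality of $\hat\mu$ gives $\langle\hat\theta-\theta^0,\mu-\hat\mu\rangle\ge0$, which is equivalent to $D(\mu,\hat\mu)\le D(\mu,\mu^0)-D(\hat\mu,\mu^0)$. The right-hand side is at most $D(\mu,\mu^0)+\Phi(f)$ for every $f$. By (1) and (8),
$$D(\mu,\hat\mu)\le D(\mu,\mu_f)-\langle f_+,y-\mu\rangle+P(f;\mu_f)+L^2R(f)/4 .\tag{A1}$$
Taking $\mu=\mu_f$ proves (iv). ∎

### *Proof of Theorem 4*

Put $\varepsilon=y-\mu^*$ and fix $0\ne u\in T_g$. By Lemma A1(b), for $t\ge0$ with $tL\|u\|_\infty<3$,
$$\log E\exp(t\langle u,\varepsilon\rangle)\le\frac{t^2\|u\|_{\mu^*}^2}{2(1-tL\|u\|_\infty/3)} .$$
The corresponding Bernstein inequality (Boucheron et al., 2013, § 2.4) is
$$\operatorname{pr}\{\langle u,\varepsilon\rangle>(2x)^{1/2}\|u\|_{\mu^*}+xL\|u\|_\infty/3\}\le e^{-x}.$$
For $0<a\le1$, taking $x=a^2\lambda_g^2/2$ gives
$$\operatorname{pr}\{\langle u,\varepsilon\rangle>a\,p_g(u;\mu^*)\}\le\exp(-a^2\lambda_g^2/2).$$
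The unit sphere of the norm $p_g(\cdot;\mu^*)$ in $T_g$ has a $1/2$-net with at most $5^{d_g}$ points. The maximum of a linear form on the sphere is at most twice its maximum on the net. Take $a=\delta/2$ and sum over the nets and groups. When $d_g=1$, the sphere has two points and we may take $a=\delta$. ∎

### *Proof of Theorem 5*

On $E_\delta$ we have $\mu^*\in\mathcal C$ and $|\langle h_+,\varepsilon\rangle|\le\delta P^*(h)$ for every $h$. Inequality (A1) with $\mu=\mu^*$ gives the bound for $\hat\mu$ in (10).

Now put
$$m=\mu_{\hat f},\quad h=\hat f-f,\quad\Delta_1=D(\mu^*,m),\quad\Delta_0=D(\mu^*,\mu_f),\quad r=L^2R(f).$$
The maximum in (4) is at least any weighted average of its values at $\mu^*$ and $m$. Thus, for $0\le t\le1$,
$$\Phi(\hat f)\ge\ell(\hat f)+(1-t)\{P^*(\hat f)-\Delta_1\}+tP(\hat f;m).$$
By (1), $\ell(\hat f)-\ell(f)=\Delta_1-\Delta_0-\langle h_+,\varepsilon\rangle$. Combining these facts with $\Phi(\hat f)\le\Phi(f)$ and (8) yields
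$$t\Delta_1+(1-t)P^*(\hat f)+tP(\hat f;m)\le\Delta_0+\langle h_+,\varepsilon\rangle+P(f;\mu_f)+r/4 .\tag{A2}$$
Take $t=1-\delta$, drop the last term on the left, and use $\langle h_+,\varepsilon\rangle\le\delta P^*(\hat f)+\delta P^*(f)$. This completes (i).

For (ii), Lemma A1(a) and the triangle inequality give
$$P(f;\mu_f)\le P^*(f)+(r\Delta_0)^{1/2},\qquad P^*(\hat f)\ge P^*(f)-P_S^*(h)+P^*_{S^c}(h).$$
We also need a lower bound on $P(\hat f;m)$ that does not involve $R(\hat f)$. Let $a$ be the componentwise minimum of $V(m)^{1/2}$ and $V(\mu^*)^{1/2}$, and let $z=V(\mu^*)^{1/2}-a$. For $g\in S$,
$$\|\hat f_g\|_m\ge\|a\hat f_g\|_2\ge\|af_g\|_2-\|ah_g\|_2\ge\|f_g\|_{\mu^*}-\|zf_g\|_2-\|h_g\|_{\mu^*}.$$
Lemma A1(a) gives $\|z\|_2^2\le L^2\Delta_1$. Summing over $S$, and applying the triangle inequality to the supremum norms, we find
$$P(\hat f;m)\ge P^*(f)-P_S^*(h)-(r\Delta_1)^{1/2}.$$
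Insert these three bounds into (A2) with $t=1/2$. The terms $P^*(f)$ cancel, and on $E_{1/4}$ we obtain
$$\tfrac12\Delta_1+\tfrac14P^*_{S^c}(h)\le\Delta_0+\tfrac54P_S^*(h)+(r\Delta_0)^{1/2}+\tfrac12(r\Delta_1)^{1/2}+r/4 .$$
Apply $(r\Delta_j)^{1/2}\le(r+\Delta_j)/2$ and multiply by four to obtain (11). ∎

### *Proof of Corollary 1*

Keep the preceding notation and put $A=6\Delta_0+4r$. If $P_S^*(h)\le A$, then (11) gives $\Delta_1+P^*(h)\le7A$, as required.

Otherwise $\Delta_1+P^*_{S^c}(h)\le6P_S^*(h)$ and $\Delta_0\le P_S^*(h)/6$. In particular, $0<P_S^*(h)\le\rho H$, where $H=|h_+|_\chi$. The function $\psi(x)=x^2/(2+L|x|)$ is increasing in $|x|$ and satisfies $\psi(x+x')\le2\psi(x)+2\psi(x')$. Write $h_+=(\theta^0+\hat f_+-\theta^*)-(\theta^0+f_+-\theta^*)$. Lemma A1(b) then gives
$$\sum_iV(\mu_i^*)\psi(h_{+i})\le2\Delta_1+2\Delta_0\le13\rho H .$$
Let $u$ attain the maximum defining $H$, with $u_ih_{+i}\ge0$ for all $i$. By the Cauchy–Schwarz inequality,
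$$H^2\le\Big\{\sum_iV(\mu_i^*)\psi(h_{+i})\Big\}\Big\{\sum_iV(\mu_i^*)u_i^2(2+L|h_{+i}|)\Big\}\le13\rho H(2+L\chi H).$$
Since $13L\chi\rho\le1/2$, it follows that $H\le52\rho$. Hence $\Delta_1+P^*(h)\le7P_S^*(h)\le364\rho^2$. ∎

### *Proof of Theorem 6*

For (i), let $n=K^2$ be the cell size. Let $a_g$ be the right derivative of $J_g$ at $1$, and let $k$ maximize $a_g$. Set $\beta_k^*=2\log n$ and all other coefficients to zero. With probability at least $1-1/n$, every response in cell $k$ equals one.

Call another cell high if its total is at least $n/2+K/2$. These events are independent, and their common probability tends to $\operatorname{pr}(Z\ge1)>1/7$ for standard normal $Z$. With probability tending to one, there are at least $K/7$ high cells. Let $\tilde\mu_g$ be the fitted probability in cell $g$. The cell total minus $n\tilde\mu_g$ belongs to $\xi\,\partial J_g(\tilde\beta_g)$.

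Suppose that $\xi a_k\le K/4$. In each high cell, either $\tilde\beta_g\ge1$ or this subgradient is at most $K/4$. In both cases $\tilde\mu_g\ge1/2+1/(4K)$ for $K\ge2$. By Pinsker's inequality, each high cell contributes at least $2n/(4K)^2=1/8$ to the loss. The total is at least $K/56$.

Suppose instead that $\xi a_k>K/4$. Either $\tilde\beta_k\le1$ or $n(1-\tilde\mu_k)>K/4$, and in both cases $1-\tilde\mu_k\ge1/(4K)$. The true probability of a zero in this cell is at most $n^{-2}$. Since divergence dominates squared Hellinger distance, the loss is at least $n\{(4K)^{-1/2}-n^{-1}\}^2$, which exceeds $K/5$ for large $K$.

For the true $f$, we have $\|f_k\|_\infty=2\log n$ and $\|f_k\|_{\mu^*}\le2n^{-1/2}\log n$, while $\lambda_k^2=O(\log N)$. By (5), the right-hand side of (10) is $O(\log^3N)$.

For (ii), fix $y'\in\{0,1\}^N$ and let $f^{y'}$ have linear predictor $2(2y'-1)\log N$. Its coefficients have Euclidean norm $2\log N$, so $\sum_g|\beta_g|\le2N^{1/2}\log N$. Its variances are at most $N^{-2}$. The stated bounds on $P$ and $R$ follow, and they hold trivially for $f=0$.

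The Euclidean distance between $\mu_{f^{y'}}$ and $\mu^0=(1/2,\ldots,1/2)$ is at least $N^{1/2}/3$. By the triangle and Pinsker inequalities,
$$\max[D\{\mu^0,\tilde\mu(y')\},\,D\{\mu_{f^{y'}},\tilde\mu(y')\}]\ge N/18 .$$
If the first divergence is at least $N/18$ for every $y'$, take $f=0$. Otherwise choose $y'$ for which it is smaller, and take $f=f^{y'}$. Under this model, $y=y'$ with probability at least $1-1/N$. ∎
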